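# SC-RMSProp with Forgetting: Exact Regret and Critical Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

SC-Adagrad and SC-RMSProp have logarithmic regret on strongly convex functions. Their guarantees require every past gradient to keep a weight of order $1/t$, although RMSProp was designed to forget. We ask what forgetting costs if the stepsizes may be tuned anew. For non-decreasing averaging parameters $\beta_t\to1$ that favour recent gradients, the smallest worst-case regret over all non-increasing stepsizes and all bounded damping rules is
$$(1+o(1))\,\frac{dG^2}{4\mu}\sum_{t=1}^T(1-\beta_t).$$
It is attained by $\alpha_t=\frac{G^2}{2\mu}(1-\beta_t)$, and every smaller multiple of this stepsize has linear regret. For the original SC-RMSProp we find the critical stepsize, the leading term of the regret above it and, in one dimension, the exact regret per round below it.

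## 1. Introduction

Adagrad (Duchi et al., 2011), RMSProp (Hinton et al., 2012) and Adam (Kingma & Ba, 2015) scale each coordinate of the step by the inverse root of an average of past squared gradients. Mukkamala & Hein (2017) removed the root and proved logarithmic regret on strongly convex functions for the resulting methods, SC-Adagrad and SC-RMSProp. With constant damping, the first method goes back to Duchi et al. (2010). Wang et al. (2020) sharpened the bound for SC-RMSProp and added momentum, and Alacaoglu et al. (2020) allowed the momentum to be constant. None of these results lets the average forget old gradients. For methods with the root, exponential forgetting is known to cause linear regret (Reddi et al., 2018; Heilman & Mohanty, 2026). We know of no regret lower bound specific to the root-free methods.

This paper asks how much regret a given amount of forgetting forces on SC-RMSProp. Only the preconditioner forgets, so one might hope that smaller stepsizes compensate for it. We show that they do not. Round $t$ costs asymptotically $\frac{G^2}{4\mu}(1-\beta_t)$ per coordinate, and rounds in which the stepsize is too small cost a constant each. In particular, logarithmic regret is attainable exactly when the weight of the first gradient decays at most polynomially.

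The analysis also addresses two questions of Mukkamala & Hein (2017) in the worst-case sense. First, a decaying damping factor can change only the bounded term in the regret of SC-Adagrad. Second, with $1-\beta_t\sim\gamma/t$, tuned SC-RMSProp is worse than tuned SC-Adagrad by the factor $\max\{\gamma,1/\gamma\}$.

## 2. Problem Statement

### 2.1. Notation and Setting

Let $C\subset\mathbb R^d$ be closed and convex. We write $\|x\|_A^2=\langle x,Ax\rangle$, denote by $P_C^A$ the projection onto $C$ in this norm, and use $\odot$ for the element-wise product. The losses are $\mu$-strongly convex in the convention
$$f_t(y)\ge f_t(x)+\langle g,y-x\rangle+\mu\|y-x\|_2^2\qquad(x,y\in C,\ g\in\partial f_t(x)).$$
The regret is $R(T)=\sum_{t=1}^T(f_t(\theta_t)-f_t(\theta^*))$, where $\theta^*$ minimizes $\sum_tf_t$ over $C$. We assume:

- **A1:** The observed subgradients satisfy $\|g_t\|_\infty\le G$.
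- **A2:** The $\ell_\infty$-diameter of $C$ is at most $D$.

> **Algorithm 1: SC-RMSProp with general parameters**
>
> **Input:** $\theta_1\in C$, $v_0=0$, stepsizes $\alpha_t>0$, weights $\beta_t\in[0,1)$, a damping rule
>
> **for** $t=1$ **to** $T$:
>
> 1. $g_t\in\partial f_t(\theta_t)$
> 2. $v_t=\beta_tv_{t-1}+(1-\beta_t)(g_t\odot g_t)$
> 3. $A_t=\operatorname{diag}(v_t+\alpha_t\delta_t)$
> 4. $\theta_{t+1}=P_C^{A_t}(\theta_t-\alpha_tA_t^{-1}g_t)$

A *damping rule* computes $\delta_{t,i}\in(0,\Delta]$ from $t$ and $g_{1,i}^2,\dots,g_{t,i}^2$, in the same way for every $i$. Here $\Delta$ is a fixed constant. For $\alpha_t=\alpha/t$, our $\delta_t$ is the damping factor of Mukkamala & Hein (2017) divided by $\alpha$, and their constant and exponential rules are both covered. Some bound on the damping is needed, because $\delta_t=2\mu t$ with very large $\alpha_t$ turns the method into online gradient descent.

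For given parameters, $\mathcal R(T)$ is the supremum of $R(T)$ over all $C$, $\theta_1$ and losses satisfying these assumptions. We put
$$\alpha^*=\frac{G^2}{2\mu},\qquad h_{t,i}=\frac{v_{t,i}}{\alpha_t}+\delta_{t,i}.$$
Thus $1/h_{t,i}$ is the effective stepsize. Since $gx-\mu x^2\le g^2/(4\mu)$, we always have $\mathcal R(T)\le dG^2T/(4\mu)$.

### 2.2. Technical Statements

Measure lengths in units of $G/(2\mu)$, and losses and stepsizes in units of $\alpha^*$. This preserves the form of Algorithm 1 and replaces $D$ and $\Delta$ by $2\mu D/G$ and $\Delta/(2\mu)$. **All proofs use these units, in which $G=2\mu=\alpha^*=1$.** Lemmas are stated in these units and theorems in the original ones.

The first lemma is the standard inequality for proximal steps.

**Lemma 2.1.** *Let $x_t=\theta_t-\theta^*$ and $h_{0,i}=0$. Then*
$$R(T)\le\sum_{i=1}^d\sum_{t=1}^T\Big(\tfrac12(h_{t,i}-h_{t-1,i}-1)x_{t,i}^2+e_{t,i}\Big),$$
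*where $e_{t,i}=g_{t,i}(x_{t,i}-x_{t+1,i})-\frac12h_{t,i}(x_{t,i}-x_{t+1,i})^2\le g_{t,i}^2/(2h_{t,i})$.*

**Proof:** Let $B=\operatorname{diag}(h_t)$. The optimality condition of the projection gives
$$\langle g_t,x_{t+1}\rangle\le\langle B(x_t-x_{t+1}),x_{t+1}\rangle=\tfrac12\big(\|x_t\|_B^2-\|x_{t+1}\|_B^2-\|x_t-x_{t+1}\|_B^2\big).$$
Insert this into $f_t(\theta_t)-f_t(\theta^*)\le\langle g_t,x_t\rangle-\frac12\|x_t\|_2^2$ and sum over $t$. ∎

### 2.3. SC-RMSProp without Forgetting

For comparison we recall the known guarantee, in the sharpened form of Wang et al. (2020).

**Theorem 2.1** (Mukkamala & Hein, 2017; Wang et al., 2020). *Let $1-\frac1t\le\beta_t\le1-\frac\gamma t$ with $0<\gamma\le1$, let $\delta_{t,i}=\delta$, and let $\alpha_t=\alpha/t$ with $\alpha\ge(2-\gamma)\alpha^*$. Then*
$$R(T)\le\frac{dD^2\delta}{2}+\frac\alpha\gamma\sum_{i=1}^d\log\Big(1+\frac{\gamma}{\alpha\delta}\sum_{t=1}^Tg_{t,i}^2\Big).$$

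Under this hypothesis the weight of $g_j\odot g_j$ in $v_t$ is at least $\frac\gamma j\cdot\frac jt=\frac\gamma t$ for every $j\le t$. We now leave this regime.

## 3. SC-RMSProp with Forgetting

We call $m_t=1/(1-\beta_t)$ the *memory* at time $t$.

**Definition 3.1.** A weighting scheme is *forgetful* if $0=\beta_1<\beta_2\le\beta_3\le\cdots<1$ and $m_t\le m_{t-1}+1$ for all $t\ge2$. Its *total forgetting* is
$$F_T=\sum_{t=2}^T\log\frac1{\beta_t}.$$

The condition $\beta_1=0$ makes $v_t$ a weighted average. The condition on $m_t$ says that each gradient weighs at least as much as its predecessor, and it implies $m_t\le t$. The weight of the first gradient in $v_T$ is $e^{-F_T}$. The following schemes are forgetful.

| Scheme | $m_t$ | Leading term of $F_T$ |
|---|---|---|
| Uniform (SC-Adagrad) | $t$ | $\log T$ |
| Polynomial, $\gamma\ge1$ | $1+(t-1)/\gamma$ | $\gamma\log T$ |
| Adafactor (Shazeer & Stern, 2018), $0<a<1$ | $t^a$ | $T^{1-a}/(1-a)$ |
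| Exponential with bias correction | $(1-\beta^t)/(1-\beta)$ | $T\log(1/\beta)$ |

We tie the stepsize to the weighting by setting $\alpha_t=\alpha(1-\beta_t)$.

**Note:** This coupling has precedents. Ollivier (2018) shows that natural gradient descent is a Kalman filter when its stepsize equals the decay rate of the Fisher matrix. Yuan & Lamperski (2020) analyze an Online Newton Step with constant discount factor and obtain a regret term of order $T\log(1/\beta)$. The logarithmic potential below comes from Hazan et al. (2007). Our upper bound adds general schemes, the exact constant and uniformity as the damping vanishes. Our main contribution is the converse in Section 4.

### 3.1. Analysis

**Theorem 3.1.** *Let the scheme be forgetful, let $\alpha_t=\alpha(1-\beta_t)$ with $\alpha\ge\alpha^*$, and let $\delta_{t,i}$ be non-increasing in $t$. Then*
$$R(T)\le\frac\Delta2\|\theta_1-\theta^*\|_2^2+\frac\alpha2\sum_{i=1}^d\Big(F_T+5+\log\max\Big\{\frac{v_{T,i}}{G^2},\frac1{m_T}\Big\}\Big).$$
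*In particular, $\mathcal R(T)\le\frac{\alpha d}2(F_T+5)+\frac12d\Delta D^2$.*

**Proof:** Fix a coordinate and drop its index. The quantity $H_t=m_tv_t$ satisfies $H_1=g_1^2$ and
$$H_t=q_tH_{t-1}+g_t^2,\qquad q_t=\frac{m_t-1}{m_{t-1}}=\frac{\beta_tm_t}{m_{t-1}}\in(0,1]\quad(t\ge2).$$
Since $h_t=H_t/\alpha+\delta_t$ and $\alpha\ge1$, we have $h_1\le g_1^2+\Delta$ and $h_t-h_{t-1}\le g_t^2$ for $t\ge2$. The contribution of the coordinate to Lemma 2.1 is therefore at most
$$\frac\Delta2x_1^2+\sum_{t=1}^Te_t-\frac12\sum_{t=1}^T(1-g_t^2)x_t^2.\tag{1}$$
Moreover, $h_t\ge g_t^2/\alpha$ implies $e_t\le\alpha/2$ for all $t$. Define
$$\Psi(y)=\int_0^y\frac{dw}{\max\{w,1/16\}},\qquad a_t=\Psi(H_t)-\Psi(H_t-g_t^2)\ge\frac{g_t^2}{\max\{H_t,1/16\}}.$$
Call $t$ *low* if $H_t<1/16$. Call $t\ge2$ a *jump* if $t-1$ is low and $g_t^2>1/2$. A jump is not low. Each $e_t$ appears in exactly one of the following cases.

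1. If $t$ is neither low nor a jump, then $e_t\le\alpha g_t^2/(2H_t)\le\frac\alpha2a_t$.
2. If $t$ is a jump, then $a_t\ge\Psi(\frac12)-\Psi(\frac1{16})=\log8>2$. Hence $e_{t-1}+e_t\le\alpha\le\frac\alpha2a_t$.
3. If $t<T$ is low and $t+1$ is not a jump, then $g_t^2,g_{t+1}^2\le\frac12$ and
$$e_t\le|g_t|(|x_t|+|x_{t+1}|)\le4g_t^2+\tfrac18(x_t^2+x_{t+1}^2)\le\tfrac\alpha2a_t+\tfrac18(x_t^2+x_{t+1}^2).$$
4. If $T$ is low, we use $e_T\le\alpha/2$.

A term $x_s^2/8$ arises at most twice in case 3, and only when $g_s^2\le\frac12$. The last sum in (1) absorbs these terms. Thus (1) is at most $\frac\Delta2x_1^2+\frac\alpha2(1+\sum_ta_t)$.

Since $y\Psi'(y)\le1$, we have $\Psi(y)-\Psi(qy)\le\log(1/q)$ for $0<q\le1$. This gives
$$\sum_{t=1}^Ta_t\le\Psi(H_T)+\sum_{t=2}^T\log\frac1{q_t}=\Psi(H_T)+F_T-\log m_T.$$
Finally, $\Psi(H_T)\le1+\log16+\log\max\{H_T,1\}$ and $2+\log16<5$. ∎

Unlike Theorem 2.1, the bound has no term $\log(1/\delta)$. For SC-Adagrad it tends to $\frac\alpha2\sum_i\big(5+\log\max\{1,\sum_tg_{t,i}^2/G^2\}\big)$ as $\Delta\to0$. Small gradients can then cause very long steps, but strong convexity pays for them in case 3.

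## 4. Lower Bounds for General Stepsizes

It suffices to construct instances for $d=1$. Copying an instance into each coordinate of a cube multiplies its regret by $d$.

We use intervals $C$ containing $0$, write $x_t$ for the iterate, and take
$$f_t(x)=g_t(x-x_t)+\tfrac12(x-x_t)^2,\qquad|g_t|\le1.$$
Comparison with the point $0$ shows that $R(T)$ is at least the sum of the *gains* $g_tx_t-x_t^2/2$. The algorithm is deterministic, so these losses can be fixed in advance. The numbers $h_t$ depend only on the magnitudes of the gradients, which leaves their signs free.

### 4.1. Oscillating and Holding

The first two lemmas hold for every weighting scheme. Let $\phi(y)=y-y^2/2$ and $r_0=\frac12\min\{1,D\}$.

**Lemma 4.1.** *Let $h_t$ be generated by $g_t=0$ for $t<s$ and $|g_t|=1$ for $t\ge s$. Then*
$$\mathcal R(T)\ge\frac12\sum_{t=s}^{T-1}\phi\big(\min\{1/h_t,r_0\}\big).$$

**Proof:** Take $C=[-r_0,r_0]$ and $x_1=0$. For $t\ge s$ let $g_t=1$ if $x_t\ge0$ and $g_t=-1$ otherwise. The gain is $\phi(|x_t|)$. Either $|x_{t+1}-x_t|=1/h_t$ or $|x_{t+1}|=r_0$, so $|x_t|+|x_{t+1}|\ge\min\{1/h_t,r_0\}$. As $\phi$ is increasing and subadditive on $[0,1]$, the claim follows by summing over consecutive pairs. ∎

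The next lemma lets the adversary increase $v_t$ while the iterate stays almost in place.

**Lemma 4.2.** *Let $C=[0,r]$ and $x_t=r$. Suppose that gradients of magnitude one in rounds $t,\dots,t+n-1$ give $1/h_s\le\eta$ in these rounds. Then their signs can be chosen so that $x_s\ge r-2\eta$ for $t\le s\le t+n$ and the total gain of these rounds is at least $-n(r^2/2+2\eta)$.*

**Proof:** Choose each sign opposite to that of the current partial sum of the $g_s/h_s$. All partial sums then lie in $[-\eta,\eta]$. Reversing all signs preserves this, so we may assume $\sum_sg_s\ge0$.

Since its last visit to $r$, the iterate has not been projected downwards. Hence $r-x_s$ is at most a difference of two partial sums, which is at most $2\eta$. It follows that $\sum_sg_sx_s\ge r\sum_sg_s-2\eta n\ge-2\eta n$. The quadratic terms cost at most $nr^2/2$. ∎

### 4.2. Stepsizes below the Critical Value

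For the rest of Section 4 the scheme is forgetful. The adversary will move the iterate away from $0$ with small gradients while $v_t$ is small. It then increases $v_t$ and collects regret during the slow return. The use of gradients of two sizes is in the spirit of Reddi et al. (2018). The holding phase between the two movements is what yields the exact threshold.

Fix $\varepsilon\in(0,\frac12]$ and put
$$b=\frac\varepsilon4,\qquad r=\min\{b,D\},\qquad\zeta=\frac{b^2}{20},\qquad K=4+2\log\frac1\zeta.$$
Let $M\ge\max\{1,\Delta/\zeta^2\}$ be sufficiently large in terms of these constants. Call a pair $(t,\ell)$, with $t$ a round and $\ell$ real, *admissible* if
$$M\le\ell\le T+1-t,\qquad m_t\le(1-\varepsilon)\ell,\qquad\alpha_s\ge\frac1{2\ell}\ \ (s<t),\qquad\alpha_s\le\frac1\ell\ \ (s\ge t).$$

**Lemma 4.3.** *If the pairs $(t_j,\ell_j)$ are admissible and the intervals $[t_j-K\ell_j,\,t_j+\ell_j)$ are disjoint, then $\mathcal R(T)\ge\frac{b^2r^2}8\sum_j\ell_j$.*

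**Proof:** Take $C=[0,r]$. All gradients will have magnitude $\zeta$ or $1$, so $\zeta^2\le v_s\le1$ throughout. For each pair $(t,\ell)$ we play five consecutive phases, the fourth of which starts in round $t$. In all other rounds we play $g_s=1$, which has non-negative gain.

*Phase 1 (reset).* Play $g_s=1$ for $\lceil3r\ell\rceil$ rounds. Since $h_s\le2\ell+\Delta\le3\ell$, the iterate reaches $0$. The gains are non-negative.

*Phase 2 (forget).* Play $g_s=\zeta$ for $\lceil2\ell\log(1/\zeta)\rceil$ rounds. The iterate stays at $0$ and the gains vanish. Each round multiplies $v-\zeta^2$ by $\beta_s\le1-1/\ell$, so at the end $v\le2\zeta^2$.

*Phase 3 (move).* Play $g_s=-\zeta$ for $\lceil5\zeta r\ell\rceil$ rounds. Now $h_s\le4\zeta^2\ell+\Delta\le5\zeta^2\ell$. Each step has length at least $1/(5\zeta\ell)$ before projection, and so $x_t=r$. Each gain is at least $-\zeta r-r^2/2\ge-r$, and the total is at least
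$$-\tfrac14b^2r^2\ell-1.\tag{2}$$

These three phases take at most $K\ell$ rounds. For the earliest pair they might have to begin before round 1. If Phase 3 still fits, we take $x_1=0$ and play $g_s=\zeta$ until it starts. Otherwise we take $x_1=r$ and play $g_s=-\zeta$ for all $s<t$. In both cases $v_s=\zeta^2$ for $s<t$, we have $x_t=r$, and (2) remains valid.

*Phase 4 (hold).* Apply Lemma 4.2 with $n=\lceil b\ell\rceil$ and $\eta=1/(\zeta^2\ell)$. The gain is at least
$$-\tfrac12br^2\ell-1-2\eta n.\tag{3}$$
In these rounds $m_s\le m_t+n-1\le(1-3b)\ell$, and $1-v$ is multiplied by $1-1/m_s$. Using $1-e^{-y}\ge y/(1+y)$, we find at the end of the phase that
$$v\ge1-\exp\Big(-\frac b{1-3b}\Big)\ge\frac b{1-2b}\ge b(1+2b).$$

*Phase 5 (return).* Let $\Lambda=b(1+2b)\ell$ and play $g_s=1$ for $k=\lfloor r\Lambda\rfloor+1$ rounds. The value of $v$ does not decrease, so $h_s\ge\Lambda$. After $j$ of these rounds the iterate is at least $r-2\eta-j/\Lambda$. Since $x-x^2/2\ge(1-b/2)x$ on $C$, the gain is at least
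$$\Big(1-\frac b2\Big)\sum_{j=0}^{k-1}\Big(r-\frac j\Lambda\Big)-2\eta k\ \ge\ \Big(1-\frac b2\Big)\frac{r^2\Lambda}2-2\eta k.\tag{4}$$

For large $M$ we have $n+k\le\ell$. Thus all phases lie in the interval of the pair and end by round $T$. Adding (2), (3) and (4), and using $(1-b/2)(1+2b)\ge1+b$, we obtain a total gain of at least
$$\tfrac14b^2r^2\ell-2-2/\zeta^2.$$
This is at least $b^2r^2\ell/8$ when $M$ is large. ∎

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12]$ there are $c>0$ and $M\ge1$, depending only on $\varepsilon,G,\mu,D,\Delta$, with the following property. Consider any forgetful scheme, any non-increasing stepsizes and any damping rule. Let $\bar m_t=\max\{m_t,M\}$ and*
$$U=\Big\{t\ :\ t+2\bar m_t\le T,\quad\alpha_t\le(1-\varepsilon)\frac{\alpha^*}{\bar m_t}\Big\}.$$
*Then $\mathcal R(T)\ge c\,d\,|U|$.*

**Proof:** Let $t^*$ be the first $t\le T$ with $1/\alpha_t>T+1-t$, and let $t^*=T+1$ if there is none. Split $U$ into $U_1=U\cap[1,t^*)$ and $U_2=U\setminus U_1$.

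For $t\in U_1$ the pair $(t,1/\alpha_t)$ is admissible, and its interval contains $[t,t+1)$. By the finite Vitali covering lemma, a disjoint subfamily of these intervals has total length at least $|U_1|/3$. Lemma 4.3 gives
$$\mathcal R(T)\ge\frac{b^2r^2}{24(K+1)}|U_1|.$$

Suppose that $U_2$ contains a round $t$, and put $\ell=T+1-t^*$. Then $\ell\ge2\bar m_t\ge2\bar m_{t^*}$. By the choice of $t^*$, we have $\alpha_s\le1/\ell$ for $s\ge t^*$ and $\alpha_s\ge1/(\ell+1)$ for $s<t^*$. Hence $(t^*,\ell)$ is admissible, and
$$\mathcal R(T)\ge\frac{b^2r^2}8\ell\ge\frac{b^2r^2}8|U_2|.$$
One of $U_1$ and $U_2$ has at least $|U|/2$ elements, which proves the claim. ∎

Increasing $M$ only shrinks $U$, so the theorem holds with the same $c$ for every larger $M$.

### 4.3. The Price of Forgetting

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $M$, depending only on $\varepsilon,G,\mu,D,\Delta$, such that for every $T$, every forgetful scheme, all non-increasing stepsizes and every damping rule,*
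$$\mathcal R(T)\ge(1-\varepsilon)\frac{dG^2}{4\mu}\Big(\sum_{t=1}^T\min\Big\{1-\beta_t,\frac1M\Big\}-3\Big).$$

**Proof:** Let $d=1$ and apply Theorem 4.1 with $\varepsilon'=\varepsilon/4$. The sum in the statement is $\sum_t1/\bar m_t$. We divide the rounds into three groups.

The rounds with $t+2\bar m_t>T$ form a final segment, starting at some $t_0$. They contribute at most $(T+1-t_0)/\bar m_{t_0}\le3$.

The rounds in $U$ contribute at most $|U|/M\le\mathcal R(T)/(cM)$.

Every other round has $t<T$ and $\alpha_t>(1-\varepsilon')/\bar m_t$. In Lemma 4.1 with $s=1$, such a round has $h_t\le\bar m_t/(1-\varepsilon')+\Delta$. For large $M$ this implies $\phi(\min\{1/h_t,r_0\})\ge(1-3\varepsilon')/\bar m_t$. These rounds therefore contribute at most $2\mathcal R(T)/(1-3\varepsilon')$.

After increasing $M$ once more, the three bounds add up to
$$\sum_{t=1}^T\frac1{\bar m_t}\le3+\frac{2\mathcal R(T)}{1-4\varepsilon'}.\qquad∎$$

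Let $\mathcal R^*(T)$ be the infimum of $\mathcal R(T)$ over all non-increasing stepsizes and all damping rules. Both may depend on $T$.

**Corollary 4.1.** *Fix a forgetful scheme. If $\beta_t\not\to1$, then $\mathcal R^*(T)=\Theta(T)$. If $\beta_t\to1$, then*
$$\mathcal R^*(T)\sim\frac{dG^2}{4\mu}\sum_{t=1}^T(1-\beta_t)\sim\frac{dG^2}{4\mu}F_T.$$
*In the latter case, the stepsizes $\alpha_t=\alpha(1-\beta_t)$ with any non-increasing damping give*
$$\mathcal R(T)\sim\frac{\alpha d}2F_T\quad\text{if }\alpha\ge\alpha^*,\qquad\mathcal R(T)=\Theta(T)\quad\text{if }\alpha<\alpha^*.$$

**Proof:** The first claim follows from Theorem 4.2. Suppose that $\beta_t\to1$. The series $\sum_t(1-\beta_t)$ diverges because $m_t\le t$, and $\log(1/\beta_t)\sim1-\beta_t$. Theorem 4.2 and Theorem 3.1 with $\alpha=\alpha^*$ then give the asymptotics of $\mathcal R^*(T)$.

For $\alpha\ge\alpha^*$, Lemma 4.1 with $s=1$ and $h_t\le m_t/\alpha+\Delta$ matches Theorem 3.1. For $\alpha<\alpha^*$, take $\varepsilon=\min\{\frac12,1-\alpha/\alpha^*\}$ in Theorem 4.1. Every $t\le T/3$ with $m_t\ge M$ lies in $U$. ∎

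Thus logarithmic regret is attainable if and only if $F_T=O(\log T)$. This includes the polynomial schemes with $\gamma>1$, which Theorem 2.1 excludes. Adafactor weights cost $\frac{dG^2}{4\mu(1-a)}T^{1-a}$ at best, and with the usual stepsize $\alpha/t$ their regret is linear for every $\alpha$, by Theorem 4.1. Since $M$ does not depend on the scheme, the best long-run regret per round under exponential weights is asymptotic to $\frac{dG^2}{4\mu}(1-\beta)$ as $\beta\to1$.

For SC-Adagrad the summands in Lemma 4.1 are $\alpha/t-O(t^{-2})$. Hence $\mathcal R(T)=\frac{\alpha d}2\log T+O(1)$ for every $\alpha\ge\alpha^*$ and every non-increasing damping rule. A decay scheme can therefore improve on constant damping only in the bounded term, which we do not optimize.

## 5. The Original SC-RMSProp

The scheme $\beta_t=1-\gamma/t$ with $\gamma<1$ favours old gradients, so it is not forgetful. We show that its critical stepsize is $\alpha^*/t$, which makes the factor $2-\gamma$ in Theorem 2.1 unnecessary. In stochastic optimization, too small a multiple of $1/t$ is known to worsen the exponent of convergence (Nemirovski et al., 2009). Here the regret becomes linear at once.

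**Theorem 5.1.** *Let $\beta_t=1-\gamma/t$ with $0<\gamma\le1$, let $\alpha_t=\alpha/t$ and $\delta_{t,i}=\delta>0$, and put $\rho=\alpha/\alpha^*$.*

1. *If $\rho\ge1$, then $\mathcal R(T)\sim\frac{\alpha d}{2\gamma}\log T$.*
2. *If $\rho<1$, then $\mathcal R(T)=\Theta(T)$. For $d=1$,*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}T=\frac{G^2}{4\mu}(2z-z^2),$$
*where, with $\bar D=2\mu D/G$, the number $z\in(0,\min\{1-\rho,\bar D\})$ is the unique solution of*
$$(1-\rho-z)\,e^{(\bar D-z)/\rho}=(1-\rho)(1+\bar D/\rho).\tag{5}$$

**Proof:** In our units $\alpha=\rho$ and $D=\bar D$. In each coordinate,
$$tv_t-(t-1)v_{t-1}=(1-\gamma)v_{t-1}+\gamma g_t^2.$$
Setting $h_0=\delta$ in this proof, we obtain $\gamma g_t^2\le\rho(h_t-h_{t-1})\le1$. Consequently
$$\sum_{t=1}^T\frac{g_t^2}{h_t}\le\frac\rho\gamma\sum_{t=1}^T\frac{h_t-h_{t-1}}{h_t}\le\frac\rho\gamma\log\Big(1+\frac T{\rho\delta}\Big).\tag{6}$$

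*Part 1.* By Lemma 2.1, each coordinate contributes at most $\delta D^2/2$ plus half of (6). For the converse, use Lemma 4.1 with $s=\lceil T/2\rceil$. At time $t=s+j-1$ we have $v_t\le\gamma j/s$. Hence $h_t\le(1+o(1))\gamma j/\rho$, uniformly for $\log T\le j\le T/\log T$. Summing over these $j$ gives the lower bound $(1-o(1))\frac\rho{2\gamma}\log T$.

*Part 2.* It suffices to treat $d=1$. The left side of (5) is strictly decreasing on $[0,1-\rho]$. It exceeds the right side at $z=0$ and is smaller than it at $z=\min\{1-\rho,D\}$. So $z$ is well defined.

Put $\lambda=z-z^2/2$. Let $\psi$ be the even $C^1$ function that vanishes on $[0,z]$, is affine on $[D,\infty)$, and satisfies
$$\psi'(x)=x-(1-\rho)+(1-\rho-z)e^{(x-z)/\rho}\qquad(z\le x\le D).$$
It is non-negative and non-decreasing in $|x|$, and $\psi'$ is Lipschitz with some constant $L$. Differentiating and evaluating at $z$ shows that
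$$x-\tfrac12x^2+\psi(x)-\rho\psi'(x)=\lambda\qquad(z\le x\le D).\tag{7}$$
Equation (5) says that $\rho\psi'(D)=D$, and (7) then gives $\psi(D)=\lambda+D^2/2$.

*Upper bound.* The function $x-\rho\psi'(x)$ is concave on $[z,D]$ and non-negative at both endpoints, hence non-negative there. On $[0,z]$ we have $x-x^2/2\le\lambda$. Together with (7) and symmetry, this yields
$$gx-\tfrac12x^2+\psi(x)-\rho g\psi'(x)\le\lambda\qquad(|g|\le1,\ |x|\le D).\tag{8}$$
Let $x_t=\theta_t-\theta^*$ and $V_t=\rho h_t\psi(x_{t+1})\ge0$. Projection does not increase the distance to $\theta^*$, so
$$V_t\le\rho h_t\,\psi\Big(x_t-\frac{g_t}{h_t}\Big)\le V_{t-1}+\psi(x_t)-\rho g_t\psi'(x_t)+\frac{\rho Lg_t^2}{2h_t}.$$
Add $g_tx_t-x_t^2/2$ to both sides, apply (8) and sum over $t$. By (6), $R(T)\le\lambda T+O(\log T)$ uniformly over all instances.

*Lower bound.* Use the losses of Section 4 with $C=[0,D]$, $x_1=D$ and $|g_t|=1$. Then $v_t\to1$ and $1/h_t\sim\rho/t$. Let $\tau=e^{-(D-z)/\rho}$.

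Play $g_t=-1$ for $t\le\sqrt T$, which keeps the iterate at $D$. Then apply Lemma 4.2 with $\eta=O(T^{-1/2})$ up to round $\lfloor\tau T\rfloor$. The gain so far is at least $-\tau TD^2/2-O(\sqrt T)$.

Afterwards play $g_t=1$. Uniformly in these rounds, $x_t=y(t/T)+o(1)$, where $y(u)=z-\rho\log u$ decreases from $D$ to $z$ on $[\tau,1]$. By (7), $y-y^2/2=\lambda-\frac{d}{du}\big(u\,\psi(y(u))\big)$. Hence
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}T\ge-\frac{\tau D^2}2+\lambda(1-\tau)+\tau\psi(D)=\lambda.$$
In the original units the limit is $\alpha^*\lambda=\frac{G^2}{4\mu}(2z-z^2)$. ∎

As $D\to\infty$ we have $z\to1-\rho$, so the regret per round tends to $\frac{G^2}{4\mu}(1-\rho^2)$. On a large domain, a stepsize ten percent below the critical one thus incurs about nineteen percent of the largest regret that any method can have.

Combining Theorem 5.1 for $\gamma\le1$ with Corollary 4.1 for the polynomial schemes gives the tuned regret
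$$(1+o(1))\max\Big\{\gamma,\frac1\gamma\Big\}\frac{dG^2}{4\mu}\log T.$$
For $\gamma<1$ the tuning is over stepsizes $\alpha/t$ with constant damping. Only SC-Adagrad, with $\gamma=1$, attains the constant $G^2/(4\mu)$ per coordinate, which is the minimax constant of Abernethy et al. (2008).

## 6. Conclusion

For forgetful weighting schemes, the weights of SC-RMSProp determine both its best stepsize and its best regret. The stepsize is $\frac{G^2}{2\mu}(1-\beta_t)$, and the regret per coordinate is asymptotically $\frac{G^2}{4\mu}$ times the total forgetting. Larger multiples of this stepsize increase the regret proportionally, while smaller multiples make it linear.

The main lower bound assumes non-increasing stepsizes and no momentum. Whether oscillating stepsizes can lower the price, and how momentum changes it, remain open.
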